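\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\vC}{\mathbf{C}} \newcommand{\vc}{\mathbf{c}}
\newcommand{\vG}{\mathbf{G}} \newcommand{\vg}{\mathbf{g}}
\newcommand{\vS}{\mathbf{S}} \newcommand{\vs}{\mathbf{s}}
\newcommand{\vX}{\mathbf{X}} \newcommand{\vx}{\mathbf{x}}
\newcommand{\vY}{\mathbf{Y}} \newcommand{\vy}{\mathbf{y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\calA}{\mathcal{A}} \newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}} \newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}} \newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bbE}{\mathbb{E}} \newcommand{\bbR}{\mathbb{R}}
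\newcommand{\BK}{\mathsf{K}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}

\title{All or Nothing:\\ A Direct Proof of the Count of Reasoning Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuro-symbolic (NeSy) predictors compute labels by applying prior knowledge to learned concepts. They can fit the labels perfectly while getting the concepts wrong, a failure known as a \textit{reasoning shortcut}. The central theorem of Marconato, Teso, Vergari and Passerini counts the deterministic optima of the likelihood, and with them the deterministic shortcuts. Its proof rests on an information-theoretic lemma that transfers optima between two objectives. We give a one-paragraph proof that needs no such transfer: a single observation evaluates both objectives at any deterministic concept map, and the value is always $0$ or $-\infty$. The proof also shows that one of the theorem's two assumptions, invertibility of the data generating process, can be dropped.
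\end{abstract}

\section{Introduction}

Neuro-symbolic (NeSy) predictors split a classification task in two: a neural network extracts discrete \textit{concepts} from the input, and a reasoning layer turns them into labels using \textit{prior knowledge} \citep{manhaeve2018}. The concepts can be inspected and reused only if they mean what the knowledge says they mean. Training on labels does not ensure this, because the likelihood can have optima that use the wrong concepts. These are called \textit{reasoning shortcuts} (RSs) \citep{marconato2023continual}.

\citet[Theorem~2]{marconato2023not} showed that the deterministic optima correspond to the maps from true to predicted concepts that leave every observed label unchanged. This reduces a question about learning to a finite counting problem, and later work on diagnosing and mitigating RSs builds on it \citep{bortolotti2024,andolfi2025}. Their proof first compares the optima of two objectives over \textit{all} concept extractors. That comparison uses Jensen's inequality, two Kullback--Leibler decompositions, the chain rule for mutual information, and two arguments by contradiction.

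We show that the comparison can be skipped. The theorem only asks which \textit{deterministic} maps are optimal, and at such a map either objective can be computed outright. The one fact required is that a random variable that is at most $1$ and has mean $1$ equals $1$ almost surely.

\textbf{Contributions.} This paper:
(\textit{i}) Proves the counting theorem directly from the definitions, for both objectives at once.
(\textit{ii}) Removes its invertibility and smoothness assumption.
(\textit{iii}) Recovers in a few lines the bypassed lemma and the counts for two mitigation strategies.

\section{Probabilistic Neuro-Symbolic Predictors}

\textbf{Notation.} We keep the notation of \citep{marconato2023not}, with capital letters for random variables and small letters for their values. We set $\log 0=-\infty$. The expected logarithm of a probability is then well defined in $[-\infty,0]$, and events of probability zero do not contribute to it.

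\textbf{The model.} Inputs $\vx$ range over $\calX\subseteq\bbR^d$, concept vectors $\vc=(c_1,\ldots,c_k)$ over a finite set $\calC$, and labels $\vy$ over a finite set $\calY$. A \textit{concept extractor} is a conditional distribution $p_\theta(\vC\mid\vx)$, measurable in $\vx$. We allow any family $\theta\in\Theta$ of extractors, factorized or not. As in DeepProbLog \citep{manhaeve2018}, labels are predicted by
\begin{equation}
  \textstyle
  p_\theta(\vy\mid\vx)=\sum_{\vc}u_\BK(\vy\mid\vc)\,p_\theta(\vc\mid\vx),
  \label{eq:model}
\end{equation}
where $u_\BK(\cdot\mid\vc)$ is the uniform distribution on the labels that the knowledge $\BK$ allows for $\vc$.

\section{Reasoning Shortcuts as Concept Maps}

\textbf{How the data arise.} Ground-truth concepts $\vG\sim p^*(\vG)$ take values in $\calG=\calC$, and $\supp(\vG)=\{\vg:p^*(\vg)>0\}$. Given $\vG=\vg$, the input and the label are drawn independently from $p^*(\vX\mid\vg)$ and $p^*(\vY\mid\vg)$, which are defined for all $\vg\in\calG$. The label always complies with $\BK$. The input may also depend on a style variable $\vS\in\bbR^q$ that is independent of $\vG$. The original theorem has two assumptions:
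\begin{itemize}
  \item[\textbf{A1}.] $\vX=f(\vG,\vS)$ for a bijection $f:\calG\times\bbR^q\to\calX$ that is smooth in $\vs$.
  \item[\textbf{A2}.] The knowledge assigns a unique label $\beta_\BK(\vc)$ to each $\vc$. Thus $\vY=\beta_\BK(\vG)$ and $u_\BK(\vy\mid\vc)=\Ind{\vy=\beta_\BK(\vc)}$.
\end{itemize}
Under \textbf{A1}, let $\gamma(\vx)$ be the $\calG$-component of $f^{-1}(\vx)$.\footnote{The map $\gamma$ is measurable, since each fiber $f(\vg,\bbR^q)$ is a countable union of compact sets.} The \textit{ground-truth extractor} is $\Ind{\vC=\gamma(\vx)}$. It belongs to the model family in \citep{marconato2023not}, where it is always one of the optima counted.

\textbf{What is being optimized?} Averaging over the inputs generated by $\vg$ gives
\begin{equation}
  \textstyle
  p_\theta(\vc\mid\vg):=\bbE_{\vx\sim p^*(\vX\mid\vg)}[p_\theta(\vc\mid\vx)],
  \qquad
  p_\theta(\vy\mid\vg):=\sum_{\vc}u_\BK(\vy\mid\vc)\,p_\theta(\vc\mid\vg).
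  \label{eq:average}
\end{equation}
There are accordingly two expected log-likelihoods, one for each choice of $\vZ\in\{\vX,\vG\}$:
\begin{equation}
  \calL_\vZ(\theta):=\bbE[\log p_\theta(\vY\mid\vZ)].
  \label{eq:objective}
\end{equation}
These are the two sides of the inequality in \citep[Lemma~1]{marconato2023not}, whose optima the original theorem counts. There, $\calL_\vG$ is written with the cross-entropy split into a divergence and an entropy.

\begin{definition}
An extractor $p_\theta$ \emph{induces} the map $\alpha:\calG\to\calC$ if $p_\theta(\alpha(\vg)\mid\vg)=1$ for all $\vg\in\calG$. Let $\calA$ be the set of maps induced by members of the family. A map $\alpha\in\calA$ is a \emph{deterministic optimum} of $\calL_\vZ$ if it is induced by a maximizer of $\calL_\vZ$ over the whole of $\Theta$.
\end{definition}

The elements of $\calA$ are just the deterministic distributions $p_\theta(\vC\mid\vG)$. A deterministic RS is a deterministic optimum other than the identity.

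\section{Counting Reasoning Shortcuts}

\textbf{The likelihood is all or nothing.} Say that $\alpha$ \textit{preserves labels} if $\beta_\BK(\alpha(\vg))=\beta_\BK(\vg)$ for every $\vg\in\supp(\vG)$. This property alone fixes the value of both objectives:

\begin{theorem}
\label{thm:count}
Assume \textbf{A2} and let $\vZ\in\{\vX,\vG\}$.
(i) If $p_\theta$ induces $\alpha$, then $\calL_\vZ(\theta)=0$ when $\alpha$ preserves labels, and $\calL_\vZ(\theta)=-\infty$ otherwise.
(ii) Suppose that \textbf{A1} holds and the family contains the ground-truth extractor or, more generally, that $\calL_\vZ$ is finite somewhere on $\Theta$. Then the deterministic optima of $\calL_\vZ$ are the label-preserving maps in $\calA$, and their number is
\begin{equation}
  \textstyle
  \sum_{\alpha\in\calA}\Ind{\bigwedge_{\vg\in\supp(\vG)}(\beta_\BK\circ\alpha)(\vg)=\beta_\BK(\vg)}.
  \label{eq:count}
\end{equation}
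\end{theorem}

Proofs are collected in Appendix~\ref{sec:proofs}. Under its first hypothesis, point (\textit{ii}) is Theorem~2 of \citep{marconato2023not}. The second hypothesis places no restriction on the inputs. It holds, for instance, whenever the family contains the uniform extractor, which has $\calL_\vZ\ge-\log|\calC|$.

The idea is that an extractor that is certain of $\alpha(\vg)$ \textit{on average} over the inputs generated by $\vg$ is certain of it on \textit{almost every} such input. It therefore gives the true label probability one or zero. A log-likelihood of $0$ cannot be beaten, and one of $-\infty$ is beaten by any finite value, so the competing extractors never have to be analyzed.

\begin{example}
If $\calA$ contains all maps, the values $\alpha(\vg)$ can be chosen separately, and \eqref{eq:count} equals
\[
  \textstyle
  |\calC|^{|\calG\setminus\supp(\vG)|}\prod_{\vg\in\supp(\vG)}\big|\beta_\BK^{-1}(\beta_\BK(\vg))\big|.
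\]
For the parity of three bits with full support this is $4^8$, as found in \citep{marconato2023mitigation,marconato2023not}.
\end{example}

\textbf{The bypassed lemma.} Lemma~1 of \citep{marconato2023not} plays no part in our proof. It is of independent interest, however, because it covers non-deterministic extractors and relates concept maps to input-level solutions. We reprove it for completeness, making explicit the treatment of null sets and unobserved concepts:

\begin{proposition}
\label{prop:link}
(i) $\calL_\vX(\theta)\le\calL_\vG(\theta)$ for all $\theta$.
(ii) If \textbf{A1} and \textbf{A2} hold and the family contains the ground-truth extractor, then $\calL_\vX$ and $\calL_\vG$ have the same maximizers.
(iii) Under \textbf{A1}, the assignment $\alpha\mapsto p_\alpha(\vC\mid\vx):=\Ind{\vC=\alpha(\gamma(\vx))}$ is a bijection from the maps $\calG\to\calC$ to the deterministic extractors that are constant on each fiber of $\gamma$. An extractor induces $\alpha$ if and only if it agrees with $p_\alpha$ almost surely under every $p^*(\vX\mid\vg)$.
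\end{proposition}

\section{Consequences for Mitigation Strategies}

The values $0$ and $-\infty$ add in the way that truth values conjoin, so combining objectives requires no new argument. Consider tasks $t=1,\ldots,T$ that satisfy \textbf{A2} and share the extractor and $p^*(\vX\mid\vG)$. Task $t$ has a label map $\beta_t$, a concept distribution with support $\calS_t$, a weight $w_t>0$, and an objective $\calL^{(t)}_\vZ$ as in \eqref{eq:objective}.

\begin{corollary}
\label{cor:tasks}
If $\sum_t w_t\calL^{(t)}_\vZ$ is finite somewhere on $\Theta$, its deterministic optima number
\[
  \textstyle
  \sum_{\alpha\in\calA}\Ind{\bigwedge_{t=1}^T\bigwedge_{\vg\in\calS_t}(\beta_t\circ\alpha)(\vg)=\beta_t(\vg)}.
\]
\end{corollary}

Giving all tasks the distribution $p^*(\vG)$ yields the count for \textit{multi-task learning} \citep[Proposition~4]{marconato2023not}. Next, take one task for each supervised coordinate $i$, with $\beta_i(\vg)=g_i$ and with $p^*(\vG)$ conditioned on a nonempty annotated set $\calS\subseteq\supp(\vG)$. This yields the count for \textit{concept supervision} \citep[Proposition~5]{marconato2023not}. Reconstruction penalties have a different form, and we do not treat them.

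\section{Case Studies}

Three small cases show what each hypothesis does.

\textbf{Q1: The count survives without invertibility.} Let $\vG=(G_1,G_2)$ be uniform on $\{0,1\}^2$, let $\beta_\BK(\vg)=g_1$, and let $\vX=(G_1,\vS)$, so that $G_2$ is invisible and \textbf{A1} fails. With all extractors allowed, $\calA$ consists of the $16$ maps that depend only on $g_1$. Four of them preserve labels, and by Theorem~\ref{thm:count} these are the deterministic optima. The identity is not in $\calA$. Thus \textbf{A1} matters for whether the \textit{intended} solution is among those counted, but not for the validity of the count.

\textbf{Q2: The finiteness condition is necessary.} If $\calL_\vZ\equiv-\infty$ on $\Theta$, every map in $\calA$ is trivially optimal, while \eqref{eq:count} is zero by Theorem~\ref{thm:count}(\textit{i}). Hence, under \textbf{A2} and for nonempty $\calA$, our theorem covers every family for which the formula is true.

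\textbf{Q3: The knowledge itself must be deterministic.} In \citep{marconato2023not}, \textbf{A2} is worded in terms of $p^*(\vY\mid\vG)$, and the proof also uses $\beta_\BK$ as the reasoning layer. Our wording records both uses, as the formula is false with the first alone. To see this, let $G$ be a uniform bit, $\vX=(G,\vS)$, $\calY=\{0,1\}$ and $\BK=(Y\le C)$, and let the true label map be $\beta_\BK\equiv0$. With all extractors allowed, \eqref{eq:count} equals $4$. But $u_\BK(0\mid0)=1$ and $u_\BK(0\mid1)=1/2$, so only $\alpha\equiv0$ is optimal.

\section{Related Work}

\textbf{Earlier arguments.} The counting formula and its setting are due to \citet{marconato2023not}. On a finite sample, the characterization of optima as extractors that satisfy the knowledge on every example appears in \citep{marconato2023continual}. The closest short argument is that of \citet{marconato2023mitigation}, who count deterministic optima by noting that optima give the true label probability one. They assume full support and a single input for each concept vector, so that $\calL_\vX$ and $\calL_\vG$ coincide by definition. A footnote there asserts, without proof, that style variables can be accommodated. Under \textbf{A1} and \textbf{A2}, \citet{vankrieken2025} check directly that $p_\alpha$ predicts the true labels when $\alpha$ preserves them, which is the sufficiency half of the theorem for these particular extractors.

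The elementary fact about means that we use is also what the two arguments by contradiction in \citep[Appendix~B.1]{marconato2023not} establish. Our contribution is to notice that one application of it, made at the outset, proves the whole theorem and makes both the comparison of objectives and \textbf{A1} unnecessary.

\textbf{Extensions of the count.} \citet{bortolotti2025} obtain the formula as a corollary of a count in which the reasoning layer is also learned. They relax \textbf{A1}, but still require $\vG$ to be a function of $\vX$. \citet{andolfi2025} adapt the count to prototypical networks, and \citet{bortolotti2024} encode it in propositional logic. We are not aware of an earlier proof that assumes nothing about recovering concepts from inputs.

\textbf{Other views of shortcuts.} \citet{yang2024} analyze RSs through risk bounds, and \citet{takemura2026} study them as a constraint satisfaction problem. See \citep{marconato2025survey} for a survey.

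\section{Conclusion}

At a deterministic concept map, the expected log-likelihood is the logarithm of the indicator that the map preserves labels. The count of deterministic optima follows at once, however the inputs are generated, and so do the counts for multi-task learning and concept supervision. Our argument does not describe the non-deterministic optima when \textbf{A1} fails.

\textbf{Broader impact.} This is a theoretical paper. A shorter proof with fewer assumptions makes it easier to check when tools that count RSs can be relied upon.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:count}: Evaluating the Likelihood}

\textbf{Point (\textit{i}).} Let $p_\theta$ induce $\alpha$. For either choice of $\vZ$, the random variable $p_\theta(\alpha(\vG)\mid\vZ)$ is at most $1$, and by \eqref{eq:average} its mean is $\sum_\vg p^*(\vg)\,p_\theta(\alpha(\vg)\mid\vg)=1$. So it equals $1$ almost surely, that is, $p_\theta(\vC\mid\vZ)$ is the point mass at $\alpha(\vG)$. By \textbf{A2},
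\[
  p_\theta(\vY\mid\vZ)=u_\BK(\vY\mid\alpha(\vG))=\Ind{\beta_\BK(\alpha(\vG))=\beta_\BK(\vG)}
  \qquad\text{almost surely.}
\]
Every $\vg\in\supp(\vG)$ has positive probability, so the expected logarithm of this indicator is $0$ if $\alpha$ preserves labels and $-\infty$ otherwise.

\textbf{Point (\textit{ii}).} The value $0$ is maximal because $\calL_\vZ\le0$. The value $-\infty$ is not, because $\calL_\vZ$ is finite somewhere: under the first hypothesis, the ground-truth extractor induces the identity and so has value $0$. Hence $\alpha\in\calA$ is a deterministic optimum exactly when it preserves labels, and \eqref{eq:count} counts these maps. \qed

\subsection{Proof of Proposition~\ref{prop:link}: Relating the Two Objectives}

\textbf{Point (\textit{i}).} Since $\vX$ and $\vY$ are independent given $\vG$, equations \eqref{eq:model} and \eqref{eq:average} give
\begin{equation}
  \bbE[\,p_\theta(\vY\mid\vX)\mid\vG,\vY\,]=p_\theta(\vY\mid\vG).
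  \label{eq:tower}
\end{equation}
Apply the conditional Jensen inequality to the logarithm and take expectations.

\textbf{Point (\textit{ii}).} By Theorem~\ref{thm:count}(\textit{i}), both objectives attain their upper bound $0$ at the ground-truth extractor. Now $\calL_\vZ(\theta)=0$ exactly when $p_\theta(\vY\mid\vZ)=1$ almost surely, that is, when $\bbE[p_\theta(\vY\mid\vZ)]=1$. By \eqref{eq:tower}, this mean is the same for $\vZ=\vX$ and $\vZ=\vG$.

\textbf{Point (\textit{iii}).} The fibers $f(\vg,\bbR^q)$ are nonempty and partition $\calX$. Choosing one point mass for each fiber is therefore the same as choosing a map $\alpha$. Next, an extractor induces $\alpha$ exactly when, for every $\vg$, the probability it assigns to $\alpha(\vg)$ has mean $1$ under $p^*(\vX\mid\vg)$, and hence equals $1$ almost surely. Since $\gamma(\vX)=\vg$ under that distribution, this says that it agrees with $p_\alpha$ almost surely. \qed

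\subsection{Proof of Corollary~\ref{cor:tasks}: Sums of Objectives}

Let $p_\theta$ induce $\alpha$, and apply Theorem~\ref{thm:count}(\textit{i}) to each task. The weighted sum is $0$ if $\alpha$ preserves the labels of every task, and $-\infty$ otherwise. The first value is maximal because every term is nonpositive. The second is not, because the sum is finite somewhere. \qed

\end{document}
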